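# How Secret Must an Audit Be? Minimax Evaluation When Selection Sees the Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

A few audited labels can expose excess risk in a cohort whose labels were withheld strategically. Known minimax guarantees assume that the withholding mechanism cannot predict the queries. How much must be kept from it? We give the auditor unlimited public randomness and a secret with $M$ possible values. For $n$ cases, a fixed budget of $k$ queries, and a missing fraction above the risk gap, the threshold is $\log_2\log n$ secret bits. If $M$ is at most a small multiple of $\log n$, the best adaptive audit has the limiting power of $k$ cases chosen in advance, and the remaining observed labels add nothing. Whenever privacy helps, the full private frontier is attained if and only if $M/\log n\to\infty$. At 10% versus 20% risk, with half the labels pending and 5% false alarms, publishing the seed raises the budget for 95% limiting power from 56 to 134. If audit labels are only known to be at least 90% reliable, it makes every fixed budget useless. These are large-cohort results against a computationally unrestricted mechanism.

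## 1 Introduction

An evaluator who publishes the rule for choosing audit cases can show that the choice was impartial. The party releasing the labels can read the same rule. What does the evaluator lose?

Anonymous (2026) determines the minimax power of audits under outcome-aware selective labels. A mechanism inspects all outcomes and withholds some of them. An auditor then recovers $k$ withheld labels. The optimal audit draws a uniform subset of the pending cases, using about $k\log_2 n$ random bits that the mechanism must not anticipate. That work treats secrecy as a protocol assumption. We treat it as a resource.

A fully public audit is not powerless. The auditor can name $k$ cases in advance and request whichever are withheld. This *preregistered* audit looks wasteful, because it ignores almost every observed label and may leave queries unspent. The auditor could instead search for a region with few pending cases, derive queries from a hash of the committed record, or adapt to earlier answers. We show that no such rule improves the limiting worst-case power.

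A very short secret removes the loss. The auditor can publicly reduce the cohort to one block of slightly more than logarithmic size, and then sample privately inside it.

**Contributions.** (i) The exact limiting frontier for public and short-secret audits, over all adaptive full-record policies (Section 3). (ii) A finitely valid audit reaching the private frontier with $\log_2\log n+\omega(1)$ secret bits, and a converse showing that the diverging term is necessary (Section 4). (iii) The exact short-secret frontier under uncertain label reliability (Section 5).

## 2 Experiment and guarantees

Fix $0<a<p<1$ and $0<\delta<1$, and put $\epsilon=p-a$. Let $X\in\{0,1\}^n$, $n\ge2$, indicate the errors of a frozen predictor, with total $K$. The null consists of all laws with $K\preceq_{\rm st}\mathrm{Bin}(n,a)$. The alternative consists of all laws with $K\succeq_{\rm st}\mathrm{Bin}(n,p)$. Our impossibility proofs use only the two iid laws, so every result also holds for smaller classes containing them.

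The protocol has four steps.

1. The auditor publishes its procedure and a seed $\omega$ of any length, independent of $X$.
2. A kernel sees $(X,\omega)$ and commits a ledger $S\in\{0,1,\perp\}^n$. Exactly $b$ entries are pending, marked $\perp$, and the others are truthful.
3. The auditor draws a secret $Z\in\{1,\dots,M\}$, conditionally independent of $X$ given $(\omega,S)$.
4. It queries at most $k$ distinct pending labels. Each position, and the final rejection probability, is a function of $(\omega,S,Z)$ and the answers so far.

Let $V^M_{n,k}$ be the supremum of worst-case power among procedures of worst-case size at most $\delta$. Both worst cases range over laws and kernels. The case $M=1$ is a public audit.

The final rejection coin is private and is not charged to $M$. Charging for it would not change the threshold, since rounding rejection probabilities down to $r$ binary digits costs at most $2^{-r}$ power.

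**Two benchmarks.** Let $R_k(u,v;s)$ be the randomized Neyman–Pearson (NP) power at size $s$ for $\mathrm{Bin}(k,u)$ versus $\mathrm{Bin}(k,v)$. For $\epsilon\le\beta\le1$, put $Y_\beta=[\max(0,p-\beta),\min(a,1-\beta)]$ and

$$
P_k=R_k(a,p;\delta),\qquad
F_k(\beta)=\min_{y\in Y_\beta}R_k\Big(\frac{a-y}{\beta},\frac{p-y}{\beta};\delta\Big). \tag{1}
$$

The first is the power of a preregistered audit. The second is the private frontier. Specifically, if all randomness is hidden, $k$ is fixed and $b/n\to\beta\in[\epsilon,1)$, then minimax power converges to $F_k(\beta)$ (Anonymous, 2026, Theorem 1 and Corollary 2). In particular, $\limsup_n V^{M}_{n,k}\le F_k(\beta)$ for any sequence $M$.

## 3 Exact frontier without secrecy

**Theorem 1 (Short secrets).** *There are $c,C>0$, depending only on $a,p,\delta$, with the following property. If $k\ge1$, $\Delta=b-n\epsilon>0$ and*

$$
Mk\,\log(2n/\Delta)\le c\log n,
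$$

*then*

$$
P_k\le V^M_{n,k}\le P_k+Cn^{-c}.
$$

Suppose $b/n\to\beta>\epsilon$ and $M=o(\log n)$. The theorem gives $V^M_{n,k}\to P_k$ for every fixed $k$. Convergence is uniform over $k\le n$, since the lower bound always holds and $P_k\uparrow1$.

Note that $P_k=F_k(1)$. Without secrecy, every missing fraction above the risk gap is as harmful as having no observed labels.

**Why a count argument does not suffice.** Against a private audit, the hard kernel makes pending labels exchangeable. That kernel concedes the same power to a deterministic audit, so it cannot prove Theorem 1. The kernel must react to the query rule. However, changing one ledger entry may change every query.

We therefore study the worst-case error probabilities as two functions of $X$, and always withhold their most influential coordinates. On a typical ledger, every other coordinate matters little to at least one of the two functions. Its distribution can then be made the same under both hypotheses. Only the always-withheld coordinates remain informative, and these are ordinary Bernoulli($a$) versus Bernoulli($p$) observations. Appendices A and B give the proof.

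### 3.1 Consequences for query budgets

**Table 1:** Limiting values at $a=.1$, $p=.2$, $\delta=.05$. The private budgets 56 and 367 are from Anonymous (2026). The budget 134 uses the numerical binomial values $P_{133}\approx.9482$ and $P_{134}\approx.95006$.

| Quantity | Any fixed $M$ | Private seed |
|---|---|---|
| One-query power, $b=\lfloor .1n+n/\log n\rfloor$ | .10 | 1 |
| One-query power, $\beta=.11$ | .10 | .55 |
| Queries for 95% power, $\beta=.5$ | 134 | 56 |
| The same, with label error at most .1 (Section 5) | $\infty$ | about 367 |

The first row has the critical limiting fraction $\beta=\epsilon$. Along this sequence, the consistency of a single query depends entirely on secrecy.

## 4 When a short secret restores the frontier

Constants in this section may depend on $a,p,\delta,k,\beta$.

**Theorem 2 (Lightest-block audit).** *Fix $k\ge1$ and $\beta\in[\epsilon,1)$. There is $C$ such that, for $M\le\sqrt n$, a nonadaptive audit with size at most $\delta$ gives*

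$$
V^M_{n,k}\ge F_k(\beta)-C\Big(\frac{\log n}{M}\Big)^{1/4}-C\Big|\frac bn-\beta\Big|.
$$

*For $k=1$, the exponent $1/4$ can be replaced by $1/2$.*

**Attaining procedure.** Publicly divide the cohort into blocks of size $m\gg\log n$. With high probability, every block's error rate nearly obeys the cohort's risk bound, and withholding cannot change those rates. Select the block with the fewest pending labels. The kernel controls which block is selected, but its missing fraction is at most about $\beta$. Spend the secret on a residual audit of that block. Appendix C gives the details.

**Theorem 3 (Loss above the threshold).** *Fix $k\ge1$ and $\beta\in(\epsilon,1)$ with $F_k(\beta)>P_k$. There are $c,C>0$ such that, for all large $n$ and $M\le n^c$,*

$$
V^M_{n,k}\le F_k(\beta)-c\min\Big\{1,\sqrt{\frac{\log n}{M}}\Big\}+C\Big|\frac bn-\beta\Big|.
$$

Thus no fixed multiple of $\log n$ secret values suffices. For one query and $b=\lfloor\beta n\rfloor$, Theorems 2 and 3 determine the loss up to constants throughout this range. Since $V^M_{n,k}$ is nondecreasing in $M$, the three theorems give the following transition.

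**Corollary 1 (Secrecy threshold).** *Fix $k\ge1$ and let $b/n\to\beta\in(\epsilon,1)$, with $F_k(\beta)>P_k$. There is $C$ such that*

$$
\log_2M\le\log_2\log n-C\quad\Longrightarrow\quad V^M_{n,k}\to P_k,
$$

$$
\log_2M-\log_2\log n\to\infty\quad\Longleftrightarrow\quad V^M_{n,k}\to F_k(\beta).
$$

If instead $F_k(\beta)=P_k$, preregistration already attains the private frontier.

## 5 What does a public seed cost with imperfect labels?

Fix $0<e<1/2$ and keep ledger entries truthful. Condition on $X$, $\omega$, the ledger, the past transcript and the queried position. An audit response may now be positive with probability at most $e$ at a correct case, and must be positive with probability at least $1-e$ at an error. Size and power are also worst-case over these response processes.

**Theorem 4 (Short-secret noisy frontier).** *Fix $k\ge1$. Suppose $b/n\to\beta>\epsilon$ and $M=o(\log n)$. Put $a_e=e+(1-e)a$ and $p_e=(1-e)p$. Minimax power converges to $R_k(a_e,p_e;\delta)$ if $a_e<p_e$, and to $\delta$ otherwise.*

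Private audits have limiting power $\delta$ exactly when $\beta\ge\epsilon(1-e)/e$ (Anonymous, 2026, Corollary 4). A public seed replaces $\beta$ by one in this criterion. At $\epsilon=.1$ and $\beta=.5$, the tolerable label error falls from $1/6$ to $1/11$.

## 6 Lineage and scope

**Selective labels and residual audits.** The general problem is described by Lakkaraju et al. (2017). Our masking model, risk classes, reliability envelope and private benchmark come from Anonymous (2026). The test inside the selected block is that paper's residual rule, which follows Kato and Nakagawa (2026).

**Predictable auditors.** Garcia Bourrée et al. (2025) show that a public prior lets a platform pass a fairness audit by altering its answers. Alpay and Sarioglu (2026) prove that secret coins are necessary for low-memory audits of a data structure. Our kernel can only withhold, so public audits retain some power. We identify that power and the secret length needed to exceed it.

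**Sampling with few bits.** A $k$-query sampler that is accurate for every labelling of $b$ items needs $\log_2(b/k)-O(1)$ random bits (Canetti et al., 1995). Theorem 2 avoids this bound because the kernel cannot place the errors. Choosing the lightest block adapts Feige's (1999) selection protocol. The short list of query tuples uses a standard sparsification argument, as in Newman (1991).

**Influences.** Appendix A follows the hypercontractive method of Kahn et al. (1988) and Friedgut (1998). The closest results concern random restrictions of low-influence functions (Mossel et al., 2010; Eldan et al., 2022). In particular, Eldan et al. show that the derivatives of one such function stay small if enough coordinates remain random. Lemma 1 asks only that one of two functions have small derivatives at each coordinate. This conclusion survives when the remaining randomness is polynomially small, which lets Theorem 1 reach $\beta=\epsilon$.

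## 7 Conclusion and limitations

Above the risk gap, selectively released labels improve a fixed-budget audit only if its queries are partly unpredictable. The required secret has length about $\log_2\log n$.

**Asymptotic scope.** The constants are not optimized, and Table 1 is not a finite-cohort certificate. Theorem 1 requires $\Delta\ge2n^{1-c/(Mk)}$, so it does not settle public audits in the window $\Delta=O(\sqrt n)$. We do not determine the exact value when $M$ is a large multiple of $\log n$, or close the exponent gap between Theorems 2 and 3 for $k\ge2$.

**Protocol scope.** The hard kernels maximize over all masks. Our bounds do not exclude hash-based audits against computationally limited kernels.

## A Reference ledgers and influences

Identify each function on $\{0,1\}^n$ with its multilinear extension. Thus $f(\mu)$ is its expectation under independent bits with mean vector $\mu$. Write $\mathbb E_\theta$ for expectation under iid Bernoulli($\theta$) bits, and $\sigma_\theta^2=\theta(1-\theta)$. The orthonormal expansion is

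$$
f(x)=\sum_A\hat f(A)\prod_{i\in A}\frac{x_i-\theta}{\sigma_\theta}.
$$

We use the following consequence of the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10). For $\theta,\rho\in(0,1)$, every $\gamma\in(1,2)$ sufficiently close to one satisfies, for all $n$ and $g$,

$$
\sum_A\rho^{|A|}\hat g(A)^2\le\big(\mathbb E_\theta|g|^{2/\gamma}\big)^{\gamma}. \tag{2}
$$

### A.1 A random ledger

Take $y\ge0$, $\lambda>0$ with $y+\lambda\le1$, and a set $H$ of positions. The *reference ledger* has independent entries. On $H$, set $S_i=\perp$. Elsewhere, let $S_i$ equal $1,\perp,0$ with probabilities $y,\lambda,1-y-\lambda$.

For $\theta\in[y,y+\lambda]$, put $u_\theta=(\theta-y)/\lambda$. Define the random vector $\mu^\theta$ to equal $S_i$ at visible positions, $\theta$ on $H$, and $u_\theta$ at the other pending positions. Its coordinates are independent with mean $\theta$, and

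$$
\mathbb Ef(\mu^\theta)=\mathbb E_\theta f,\qquad
\operatorname{Var}\mu_i^\theta\le\sigma_\theta^2-\lambda u_\theta(1-u_\theta). \tag{3}
$$

Given a weight $w>0$, define

$$
I_i(f,\mu)=\sum_{T\ni i}w^{|T|}\big(\partial_Tf(\mu)\big)^2,
$$

where $\partial_T$ is the mixed derivative in the coordinates of $T$.

Suppose $\mu'$ differs from $\mu$ only on a set $Q$. Let $\mu''$ be obtained from $\mu'$ by restoring the values of $\mu$ on $D\subseteq Q$. Expansion at $\mu$ gives

$$
f(\mu')-f(\mu'')=\sum_{T\subseteq Q,\ T\cap D\ne\emptyset}\partial_Tf(\mu)\prod_{i\in T}(\mu_i'-\mu_i).
$$

By Cauchy–Schwarz,

$$
|f(\mu')-f(\mu'')|^2\le\Big(\sum_{i\in D}I_i(f,\mu)\Big)\prod_{i\in Q}\Big(1+\frac{(\mu_i'-\mu_i)^2}{w}\Big). \tag{4}
$$

### A.2 Few coordinates matter to both functions

**Lemma 1.** *For $\theta,\theta',\rho\in(0,1)$ there is $\xi\in(0,1/40)$ with the following property. Suppose $\theta,\theta'\in[y,y+\lambda]$ and*

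$$
2w\le\lambda\min\{u_\theta(1-u_\theta),\,u_{\theta'}(1-u_{\theta'})\},\qquad
|y+\lambda u_\theta u_{\theta'}-\theta\theta'|\le\rho\,\sigma_\theta\sigma_{\theta'}.
$$

*For any $f,f':\{0,1\}^n\to[0,1]$, there is a set $H$ with $|H|\le2\sqrt n$ such that, with probability at least $1-5n^{-\xi}$,*

$$
\min\{I_i(f,\mu^\theta),\,I_i(f',\mu^{\theta'})\}\le4n^{-\xi}\quad\text{for all }i\notin H.
$$

The quantity inside the absolute value is $\operatorname{Cov}(\mu_i^\theta,\mu_i^{\theta'})$ for $i\notin H$.

*Proof.* Choose $\gamma$ satisfying (2) for both biases. Set $\xi=(\gamma-1)/40$ and $L=4\xi\log n$. Put $r=w/\sigma_\theta^2$, which is at most $1/2$ by (3).

If $Y$ has independent coordinates with mean $\theta$ and variance at most $s\sigma_\theta^2$, orthogonality gives, for any multilinear $g$,

$$
\mathbb EI_i(g,Y)\le\sum_{A\ni i}\hat g(A)^2\sum_{i\in T\subseteq A}r^{|T|}s^{|A|-|T|}
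=\sum_{A\ni i}\hat g(A)^2\,r(r+s)^{|A|-1}. \tag{5}
$$

Split $f=f^{\rm lo}+f^{\rm hi}$ according to whether $r|A|\le L$. Split $f'$ in the same way, using its own bias. The squared coefficients of each function sum to at most one.

*High degrees.* By (3), we may apply (5) to $\mu^\theta$ with $s=1-2r$. For any $H$,

$$
\sum_i\mathbb EI_i(f^{\rm hi},\mu^\theta)\le\sup_{x>L}2xe^{-x}\le2e^{-L/2}=2n^{-2\xi}.
$$

By Markov's inequality, all high-degree influences of both functions are at most $n^{-\xi}$, except with probability $4n^{-\xi}$.

*Low degrees.* Let $G_i(x)=I_i(f^{\rm lo},x)^{1/2}$, and define $G_i'$ from $f'$. Applying (5) with $s=1$ gives

$$
\sum_i\mathbb E_\theta G_i^2\le Le^L\le n^{8\xi},
$$

and likewise for $G_i'$. Let $H$ consist of the positions where $\mathbb E_\theta G_i^2$ or $\mathbb E_{\theta'}G_i'^2$ exceeds $n^{8\xi-1/2}$. Then $|H|\le2\sqrt n$. This definition does not involve the ledger.

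Given $S$, draw independent product vectors $X,X'$ with means $\mu^\theta,\mu^{\theta'}$. Unconditionally, the pairs $(X_i,X_i')$ are independent. They have marginals Bernoulli($\theta$) and Bernoulli($\theta'$), and correlations $\rho_i$ with $|\rho_i|\le\rho$. Cauchy–Schwarz and (2) give, for any $g,g'$,

$$
\mathbb Eg(X)g'(X')=\sum_A\hat g(A)\hat g'(A)\prod_{i\in A}\rho_i\le\|g\|_{2/\gamma}\|g'\|_{2/\gamma},
$$

with each norm taken under its own bias.

The function $G_i$ is the Euclidean norm of a vector of multilinear functions. Jensen's inequality therefore gives $G_i(\mu^\theta)^\gamma\le\mathbb E[G_i(X)^\gamma\mid S]$. By conditional independence and the preceding display,

$$
\sum_{i\notin H}\mathbb E\big[G_i(\mu^\theta)^\gamma G_i'(\mu^{\theta'})^\gamma\big]
\le\sum_{i\notin H}\big(\|G_i\|_2\|G_i'\|_2\big)^\gamma
\le n^{(8\xi-1/2)(\gamma-1)}\,n^{8\xi}.
$$

Hence the probability that some $i\notin H$ has both low-degree influences above $n^{-\xi}$ is at most $n^{9\xi\gamma-(\gamma-1)/2}\le n^{-\xi}$. The triangle inequality for $I_i^{1/2}$ combines the two parts. ∎

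### A.3 From reference ledgers to power bounds

Fix a procedure of size at most $\delta$ and a value of $\omega$. Let $\phi_S(x)$ be its rejection probability, averaged over $Z$, when the ledger is $S$ and the errors are $x$. Define

$$
f_a(x)=\max_S\phi_S(x),\qquad f_p(x)=\max_S\big(1-\phi_S(x)\big),
$$

where $S$ ranges over legal ledgers for $x$. Kernels selecting these maximizers are legal. Thus $\mathbb E_\omega\mathbb E_af_a\le\delta$, and worst-case power is at most $1-\mathbb E_\omega\mathbb E_pf_p$.

If $S$ has fewer than $b$ pending entries, define $\phi_S$ by first hiding further entries according to a fixed rule. For every ledger with at most $b$ pending entries,

$$
\phi_S\le f_a,\qquad 1-\phi_S\le f_p\qquad\text{on all completions of }S. \tag{6}
$$

**Lemma 2.** *Let $R:[0,1]\to[0,1]$ be concave and nondecreasing. Suppose that for each $\omega$ some reference ledger has the following property with probability at least $1-\alpha$: there are $s,t\in[0,1]$ with*

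$$
t\le R(s),\qquad s\le f_a(\mu^a)+\alpha,\qquad 1-t\le f_p(\mu^p)+\alpha.
$$

*Then the procedure's worst-case power is at most $R(\delta)+4\alpha/\delta$.*

*Proof.* Take a supporting line $R(s)\le R(\delta)+\nu(s-\delta)$, with $0\le\nu\le1/\delta$. The variable

$$
1-f_p(\mu^p)-R(\delta)-\nu\big(f_a(\mu^a)-\delta\big)
$$

is at most $(1+\nu)\alpha$ on the stated event and at most two elsewhere. Average over the ledger using (3), and then over $\omega$. ∎

## B Proof of the short-secret frontiers

### B.1 Preregistration

Consider a uniform $m$-subset of positions, independent of $X$. Given $K$, its error count is hypergeometric and stochastically increasing in $K$. If $K\sim\mathrm{Bin}(n,\theta)$, the count is $\mathrm{Bin}(m,\theta)$. The count is therefore dominated by $\mathrm{Bin}(m,a)$ under the null and dominates $\mathrm{Bin}(m,p)$ under the alternative.

Let $\omega$ select such a subset with $m=k$. Query its pending members and apply the upper-tail NP test to all $k$ labels. This proves $V^M_{n,k}\ge P_k$.

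### B.2 Upper bound in Theorem 1

Put $q=Mk$. Running all $M$ query trees in turn computes $\phi_S$, so it is a real-valued decision tree of depth at most $q$ in the pending labels. We assume $q\log(2n/\Delta)\le c\log n$ with $c\le1/4$, which implies $\Delta\ge2n^{3/4}$. Small $n$ are absorbed into $C$.

**Choice of ledger.** Set

$$
\eta=\frac{\Delta}{4n}\min(a,1-p),\qquad y=a-\eta,\qquad\lambda=\epsilon+2\eta,\qquad w=\eta/4.
$$

Then $u_a=1-u_p=\eta/\lambda\le1/2$, so $\lambda u_\theta(1-u_\theta)\ge2w$ for $\theta=a,p$.

Both $\mu_i^a$ and $\mu_i^p$ increase along the order $0<\perp<1$, so their covariance is nonnegative. It is at most $a-ap$ because $\mu_i^p\le1$. Lemma 1 therefore applies to $f_a,f_p$ with

$$
\rho=\sqrt{\frac{a(1-p)}{p(1-a)}}<1.
$$

In particular, $\xi$ does not depend on $\Delta$.

The pending count is dominated by $2\sqrt n+\mathrm{Bin}(n,\lambda)$, and $n\lambda\le b-\Delta/2$. By Hoeffding's inequality, it exceeds $b$ with probability at most $e^{-\sqrt n/2}$ for large $n$. Fix a ledger with at most $b$ pending entries for which the conclusion of Lemma 1 holds.

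**Equalizing the two hypotheses.** Partition the pending positions outside $H$ into $D_a$ and $D_p$, so that $I_i(f_\theta,\mu^\theta)\le4n^{-\xi}$ on $D_\theta$. Obtain $\tilde\mu^a$ from $\mu^a$ by using $u_p$ on $D_a$. Obtain $\tilde\mu^p$ from $\mu^p$ by using $u_a$ on $D_p$. The two new vectors agree outside $H$, and equal $a$ and $p$ respectively on $H$.

We claim that any depth-$q$ tree $\psi$ with $\psi\le f_\theta$ on the completions of $S$ satisfies

$$
\psi(\tilde\mu^\theta)\le f_\theta(\mu^\theta)+2\sqrt q\,n^{-\xi/2}(1+1/w)^{q/2}. \tag{7}
$$

To prove this, draw a product vector $X$ with mean $\tilde\mu^\theta$. Let $Q$ be the set of pending positions that the tree reads. Form $\mu'$ from $\mu^\theta$ by substituting $X_i$ on $Q$. Form $\mu''$ by substituting only on $Q\setminus D_\theta$.

The tree is constant on completions agreeing with $X$ on $Q$, and $f_\theta(\mu')$ is an average over such completions. Hence $\psi(X)\le f_\theta(\mu')$. By (4), replacing $\mu'$ with $\mu''$ costs at most the error term in (7).

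Now construct $\mu''$ one query at a time. Each step either changes nothing or replaces one coordinate by a fresh bit with the same mean. By multilinearity, the successive values of $f_\theta$ form a martingale. Thus $\mathbb Ef_\theta(\mu'')=f_\theta(\mu^\theta)$, which proves (7).

We have $1+1/w\le(2n/\Delta)^{C_1}$ for a constant $C_1$ depending only on $a,p$. For sufficiently small $c$, the error in (7) is therefore $O(n^{-\xi/4})$.

**The remaining experiment.** Under the product laws with means $\tilde\mu^a$ and $\tilde\mu^p$, a query in $H$ returns a fresh Bernoulli($a$) or Bernoulli($p$) bit. Any other query has the same law under both. The entire audit can thus be simulated from $k$ iid bits, and

$$
\phi_S(\tilde\mu^p)\le R_k\big(a,p;\phi_S(\tilde\mu^a)\big).
$$

By (6), inequality (7) applies to $\phi_S$ with $\theta=a$ and to $1-\phi_S$ with $\theta=p$. Lemma 2, with $s=\phi_S(\tilde\mu^a)$ and $t=\phi_S(\tilde\mu^p)$, bounds power by $P_k+O(n^{-\xi/4})$. ∎

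### B.3 Proof of Theorem 4

Describe a memoryless channel by its positive-response probabilities at true labels zero and one. The legal channels form $[0,e]\times[1-e,1]$.

For attainment, use the preregistered sample, with each visible label serving as its own response. Sequential coupling with shared uniform variables bounds the responses above by those of channel $(e,1)$ and below by those of $(0,1-e)$. By B.1, the positive count is dominated by $\mathrm{Bin}(k,a_e)$ under the null and dominates $\mathrm{Bin}(k,p_e)$ under the alternative. Use the NP test if $a_e<p_e$, and reject with probability $\delta$ otherwise.

For the upper bound, let the maxima defining $f_a,f_p$ also range over assignments of a legal memoryless channel to each position. These maxima are attained among the finitely many assignments of extreme channels. Inequality (6) then holds for every assignment, and Lemma 2 is unchanged.

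For a fixed assignment, $\phi_S$ depends on at most $M2^k$ labels, namely those appearing in the $M$ response trees. Thus (7) applies with $q=M2^k=o(\log n)$.

Choose the channels after $H$ has been determined. Outside $H$, use truthful responses. On $H$, use $(0,1-e)$ under the alternative, giving response mean $p_e$. Under the null, the attainable means fill $[(1-e)a,a_e]$, so we may choose $\min(a_e,p_e)$. The last step of B.2 now bounds power by $R_k(\min(a_e,p_e),p_e;\delta)+o(1)$. ∎

## C Proof of Theorem 2

We may assume that $(\log n)/M$ and $|b/n-\beta|$ are below a small constant, since otherwise a large $C$ makes the claim trivial. Let $m=M$ if $k=1$, and $m=\lfloor\sqrt{M\log n}\rfloor$ otherwise. Put

$$
N=\lfloor n/m\rfloor,\qquad\ell=\lfloor b/N\rfloor,\qquad t=\sqrt{m\log n}.
$$

Since $m\le\sqrt n$, we have $\ell/m=b/n+O(1/m)$. In particular, $1\le\ell\le m$.

**A short list of samples.** Draw $M$ tuples independently and uniformly from $\{1,\dots,\ell\}^k$, and put $\zeta=\sqrt{(\ell+k)/M}$. Fix a binary labelling of the $\ell$ positions with error fraction $x$, and a threshold $1\le i\le k$. By Hoeffding's inequality, the fraction of tuples with at least $i$ errors, counted with multiplicity, is within $\zeta$ of $\mathbb P\{\mathrm{Bin}(k,x)\ge i\}$, except with probability $2e^{-2(\ell+k)}$.

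A union bound over the $k2^\ell$ choices shows that some list works for all of them. Fix such a list. It reproduces the binomial expectation of every nondecreasing $[0,1]$-valued count test to within $\zeta$. For $k=1$, list each position once instead, and take $\zeta=0$.

**The rule.** Let $\omega$ select $N$ disjoint uniform blocks of size $m$. The lightest block has at most $\ell$ pending positions. By a fixed rule, choose a set $U$ of exactly $\ell$ positions in that block containing all of them. Let $j$ be the observed number of errors in the rest of the block, and put

$$
u^+=\frac{ma+t-j}{\ell},\qquad\delta'=\delta-\zeta-\frac1n\ge\frac\delta2.
$$

Reject if $u^+<0$. Otherwise use $Z$ to select a uniform tuple from the list, indexed by $U$, and obtain its labels with at most $k$ queries. Apply the upper-tail test of size $\delta'$ under $\mathrm{Bin}(k,\min(u^+,1))$.

**Size.** By B.1 and Hoeffding's inequality, all blocks have at most $ma+t$ errors, except with probability $Nn^{-2}\le1/n$. On this event, the error fraction in $U$ is at most $u^+$ for every mask. Conditional on $(X,\omega,S)$, rejection then has probability at most $\delta'+\zeta$. The total size is at most $\delta$.

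**Power.** Under the alternative, all blocks have at least $mp-t$ errors with probability at least $1-1/n$. On this event the error fraction in $U$ is at least $u^-=(mp-t-j)/\ell$. Thus $u^-\le1$. Also $u^+<u^-$, because $t/m$ is small.

If the rule does not reject directly, then

$$
\max(0,\,mp-t-\ell)\le j\le\min(ma+t,\,m-\ell).
$$

Put $\tau=t/m+|b/n-\beta|$. The display places $j/m$ within $O(\tau)$ of some $y\in Y_\beta$. Hence $(u^+,u^-)$ is within $O(\tau)$ of $((a-y)/\beta,(p-y)/\beta)$.

The function $R_k$ is Lipschitz in its three arguments at sizes at least $\delta/2$. Indeed, moving a bias by $x$ changes any test's expectation by at most $kx$, and rescaling the test restores its size. Conditional power is therefore at least

$$
R_k(u^+,u^-;\delta')-\zeta\ge F_k(\beta)-O(\tau+\zeta+1/n).
$$

Finally, $t/m=\sqrt{(\log n)/m}$ and $\zeta=O(\sqrt{m/M})$, with $\zeta=0$ for $k=1$. Substituting the two choices of $m$ proves the theorem. ∎

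## D Proof of Theorem 3

Write $F=F_k(\beta)$. Let $y_*$ attain the minimum in (1), and put $u=(a-y_*)/\beta$, $v=(p-y_*)/\beta$ and $d=v-u$. Since $0<d<1$, at least one of $u,v$ lies in $(0,1)$. Choose one that does, and call its hypothesis the *shifted* hypothesis.

### D.1 A small shift causes a proportional loss

Consider $k$ tosses, each chosen adaptively from two coins. The *weak* coin has biases $(a,p)$ under the two hypotheses. The *strong* coin has biases $(u,v)$, except that its bias under the shifted hypothesis is moved toward the other by $\kappa\in[0,d]$. Let $R^\kappa(s)$ be the best power of a randomized strategy with size at most $s$. This function is concave and nondecreasing.

**Lemma 3.** *If $F>P_k$, there is $c>0$ such that $R^\kappa(\delta)\le F-c\kappa$ for all sufficiently small $\kappa$.*

*Proof.* An interior point of $Y_\beta$ gives two binomials of full support, so $F<1$. A supporting line of $R_k(u,v;\cdot)$ at $\delta$ therefore has slope $\nu>0$. For a strategy $\pi$, define

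$$
\Lambda_\pi(\kappa)=F+\nu\big(\mathrm{size}_\kappa(\pi)-\delta\big)-\mathrm{power}_\kappa(\pi).
$$

At $\kappa=0$, every strategy can be simulated from $k$ strong tosses $z_1,\dots,z_k$. To obtain a weak toss from $z_i$, output $1$, $z_i$ or $0$ with probabilities $y_*$, $\beta$ and $1-y_*-\beta$. Let $\chi$ record these auxiliary choices. This simulation shows that $\Lambda_\pi(0)\ge0$.

There are finitely many deterministic strategies. We claim that, for some $c_0>0$, each has one of two properties:

1. $\Lambda_\pi(\kappa)\ge c_0\kappa$ for all small $\kappa$.
2. Its size and power do not depend on $\kappa\in[0,d]$.

If $\Lambda_\pi(0)>0$, continuity gives the first property. Suppose instead that $\Lambda_\pi(0)=0$. For each $\chi$ of positive probability, the simulated decision $\psi_\chi(z)$ then maximizes power minus $\nu$ times size. It rejects where $\mathbb P_v(z)>\nu\mathbb P_u(z)$ and accepts where the reverse strict inequality holds. These regions are ordered by $\sum_i z_i$, with ties on at most one level, including when $u=0$ or $v=1$. Hence $\psi_\chi$ is coordinatewise nondecreasing.

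Let $g_i(\chi,z_{<i})\ge0$ be the increase in the conditional mean of $\psi_\chi$ when $z_i$ changes from zero to one. Here later tosses are averaged under the shifted hypothesis at $\kappa=0$. To simulate a general $\kappa$, move the bias of $z_i$ only at steps where the strong coin is requested. Telescoping the conditional means shows that the error probability under the shifted hypothesis increases by exactly

$$
\kappa\sum_{i=1}^k\mathbb E_\kappa\big[g_i\,\mathbf 1\{\text{step }i\text{ is strong}\}\big].
$$

The other error probability is unchanged. If all the integrands vanish identically, the second property holds. Otherwise the sum is positive at $\kappa=0$, because the chosen bias lies in $(0,1)$ and gives every $z$ positive probability. Continuity then gives the first property. This proves the claim.

Now take a mixture of deterministic strategies with size at most $\delta$ at $\kappa$. Let $x$ be its weight on strategies with the first property. Averaging $\Lambda_\pi(\kappa)$ bounds its power by $F-c_0\kappa x$.

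Changing $\kappa$ to $d$ changes the mixture's size and power by at most $x$, and makes the strong coin uninformative. Its power is therefore also at most $P_k+2x/\delta$. Use the first bound when $x\ge\delta(F-P_k)/4$ and the second otherwise. ∎

### D.2 Shifting every position that might be queried

We may assume that $|b/n-\beta|$ is below a small constant. Set $\lambda=\min(\beta,b/n)-n^{-1/4}$ and $\tau=\beta-\lambda$. Let $y$ be the point of $Y_\lambda$ nearest to $y_*$. Then $(u_a,u_p)=(u,v)+O(\tau)$.

Let $\theta\in\{a,p\}$ be the risk of the shifted hypothesis. Choose a small constant $w>0$ with $2w<\lambda u_\theta(1-u_\theta)$. For each $\omega$, apply Lemma 1 with both functions equal to $f_\theta$, both biases equal to $\theta$, and $\rho=1-2w/\sigma_\theta^2$. The covariance condition follows from (3).

By that lemma and Hoeffding's inequality, with probability $1-O(n^{-\xi})$ the ledger has at most $b$ pending entries and

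$$
I_i(f_\theta,\mu^\theta)\le4n^{-\xi}\quad\text{for every }i\notin H.
$$

For such a ledger, let $Q$ consist of the pending positions outside $H$ that appear in any of the $M$ query trees. Then $|Q|\le M2^k$. Obtain $\tilde\mu^\theta$ by moving $\mu^\theta$ on $Q$ toward the other hypothesis's mean by

$$
\kappa=c_1\min\big\{1,\sqrt{(\log n)/M}\big\}.
$$

Leave the other mean vector unchanged. For $M\le n^{\xi/4}$ and sufficiently small $c_1$, inequality (4) with $D=Q$ gives

$$
|f_\theta(\tilde\mu^\theta)-f_\theta(\mu^\theta)|^2\le4M2^kn^{-\xi}\exp\big(M2^k\kappa^2/w\big)=O(n^{-\xi/2}).
$$

By (6), the audit's two error probabilities under these product laws are at most $f_a(\mu^a)$ and $f_p(\mu^p)$, up to $O(n^{-\xi/4})$.

Every informative query tosses either the weak coin or a coin within $O(\tau)$ of the shifted strong coin. The audit's size and power are therefore within $O(\tau)$ of those of a strategy in D.1. Lemmas 2 and 3 yield

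$$
V^M_{n,k}\le F-c\kappa+O\big(n^{-\xi/4}+n^{-1/4}+|b/n-\beta|\big).
$$

Since $\kappa\ge c_1n^{-\xi/8}$ for large $n$, the first two error terms are absorbed by $c\kappa/2$. ∎
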